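# The Sample Complexity of Sparse Recovery with Non-linear Fourier Features in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study basis pursuit for a $D$-sparse model with $N$ non-linear Fourier features (NFFs), where the inputs and frequencies are Gaussian in $\mathbb R^d$ and $N$ is polynomial in $D$. At a fixed bandwidth, the existing guarantees need $d$ to be at least of order $\ln D$. For $d=o(\ln D)$ and random signs, we show that the necessary and sufficient number of data points is
$$\max\{D,\ \min\{D^2,N\}/d^d\}$$
up to a factor $D^{o(1)}$, which is polylogarithmic for fixed $d$. Near-linear guarantees are therefore impossible in fixed dimension, but they hold at $d\approx\ln D/\ln\ln D$. A second lower bound shows that they fail again when $d$ is a small constant multiple of $\ln D$. Hence the number of data points required is not monotone in the dimension.

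**Keywords:** Random Fourier features, basis pursuit, lower bounds, compressive sensing.

## 1. Introduction

An NFF model writes a response as a linear combination of complex exponentials of the input [1]. When only $D$ of the $N$ coefficients are non-zero, one hopes to find them by $\ell_1$ minimization from roughly $D$ data points, as one can for the randomly sampled discrete Fourier transform (DFT).

Özçelikkale [2] proved such a guarantee under conditions on the kernel matrix of the input distribution. For Gaussian inputs and random frequencies, the bound in [2] approaches the DFT bound as the input dimension $d$ grows, and it deteriorates as $d$ decreases. Since the bound is only a sufficient condition, it does not show whether this deterioration is real.

This article determines the required number of data points, up to a factor $D^{o(1)}$, for all $d=o(\ln D)$. It also gives a lower bound for $d$ proportional to $\ln D$.

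*Related work and contributions:* Later analyses of the Gaussian model use coherence [3], restricted isometry [4] or concentration of the feature matrix [5]. At a fixed bandwidth $\sigma$, they all require $d\gtrsim\ln D$. For instance, [4] requires $D\lesssim(1+4\sigma^2)^{d/4}$. General results for anisotropic measurements need lower bounds on eigenvalues, or sparse eigenvalues, of the kernel matrix [6, 7]. Off-the-grid results need frequencies that are separated at the scale of the kernel [8]. We know of no earlier lower bound for this model that exceeds $D$ by a power of $D$, and of no near-linear upper bound for $d=o(\ln D)$ at a fixed bandwidth.

Our proofs use several known ideas. Certificates built from powers of the Dirichlet kernel appear in super-resolution [9], where Bernstein's inequality shows that close spikes of opposite sign cannot be recovered [10, 11]. Spans of exponentials tend to polynomial spaces as the bandwidth tends to zero [12, 13]. Polynomials bounded on a grid remain bounded away from the boundary [14]. Our main step is a two-sided quantitative comparison, valid at non-vanishing bandwidth and in growing dimension, between $M$ random exponentials and polynomials of degree about $dM^{1/d}$.

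*Notation:* We write $j=\sqrt{-1}$ and $[m]=\{1,\dots,m\}$. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. The closed ball with centre $z$ and radius $r$ is $B(z,r)$, and $B_r=B(0,r)$. The supremum of $|f|$ on a set $E$ is $\|f\|_E$. The complex polynomials on $\mathbb R^d$ of total degree at most $n$ form the space $\mathcal P_n$. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Signal Model and Problem Statement

The frequencies $\omega_1,\dots,\omega_N\sim\mathcal N(0,I_d)$ and the inputs $x_1,\dots,x_M\sim\mathcal N(0,\sigma^2I_d)$ are independent, as in the experiments of [2]. We observe
$$y=Z\bar\theta,\qquad Z_{ik}=N^{-1/2}e^{-j\omega_k^Tx_i}.$$
The support of $\bar\theta\in\mathbb C^N$ is a fixed set $\mathcal D$ of size $D$. Basis pursuit *recovers* $\bar\theta$ if $\bar\theta$ is the unique solution of
$$\min_{\theta\in\mathbb C^N}\|\theta\|_1\quad\text{s.t.}\quad Z\theta=y.\tag{1}$$

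We say that $\bar\theta$ has *random signs* if the numbers $\bar\theta_k/|\bar\theta_k|$, $k\in\mathcal D$, form a Rademacher or Steinhaus sequence independent of the frequencies and inputs. This is the sign model of [2]. The magnitudes are arbitrary. We ask how large $M$ must be for recovery.

## 3. Performance Limits

### 3.1 Preliminaries: Guarantees from the Kernel Matrix

The kernel matrix has entries $K_{kl}=e^{-\sigma^2|\omega_k-\omega_l|^2/2}$. Let $k_{max}$ be its largest off-diagonal entry. For failure probability $\delta$, the main theorem of [2] requires
$$\lambda_{min}(K)\ge\sqrt{2D\ln(6N/\delta)}\;k_{max}.\tag{2}$$
If $2D\le N$ and $k_{max}\le N^{-2}$, that theorem and Gershgorin's theorem give recovery w.h.p. from $O(D\ln^2N)$ data points. For $\sigma=1$, the bound on $k_{max}$ holds w.h.p. when $d\ge25\ln N$, because all squared distances between frequencies then exceed $d$.

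### 3.2 Main Result: Matching Lower and Upper Bounds

Define
$$R=\frac{\ln D}{d},\qquad \Delta=\min\{D^2,N\},\qquad M_\star=\max\Big\{D,\frac{\Delta}{d^d}\Big\}.$$

**Theorem 3.1.** *Fix $A>1$. Consider any sequence of problems with $R\to\infty$, $2D\le N\le D^A$ and $0<\sigma\le R^{-6}M_\star^{1/d}$.*

*(a) If $M\le R^{-13d}M_\star$ and $\bar\theta$ has random signs, then w.h.p. basis pursuit does not recover $\bar\theta$.*

*(b) If $M\ge R^{10d}M_\star$, then w.h.p. basis pursuit recovers every vector supported on $\mathcal D$.*

The proof is in Section 5. Since $R^d=D^{(\ln R)/R}=D^{o(1)}$, the bounds have the same exponent. For fixed $d$ they differ by a power of $\ln D$. Every fixed $\sigma>0$ is allowed, because $M_\star^{1/d}\ge e^R$.

**Remark 3.1.** Part (b) holds although $K$ is almost singular. Let $\sigma=1$ and $n=\lfloor dN^{1/d}/6\rfloor$. Then $\dim\mathcal P_n<N$, so some unit vector $h$ satisfies $\sum_lh_lP(\omega_l)=0$ for all $P\in\mathcal P_n$. W.h.p. all $|\omega_l|\le R\sqrt d$, and Taylor's theorem then gives
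$$\lambda_{min}(K)\le\mathbb E_x\Big|\sum_lh_le^{-j\omega_l^Tx}\Big|^2\le N\frac{(2dR^2)^{n+1}}{(n+1)!}\le e^{-n}.$$
This is smaller than every fixed power of $1/D$. Since $k_{max}\ge(1-\lambda_{min}(K))/N$, condition (2) fails. Part (b) concerns exact data, and we claim no robustness to noise.

**Remark 3.2.** Some upper limit on $\sigma$ is needed in part (a), because $K\to I_N$ as $\sigma\to\infty$. Also, part (a) is a limit of basis pursuit rather than of identifiability. All minors of $Z$ are non-zero almost surely, so exhaustive search succeeds with $2D$ data points.

The next result treats $d$ proportional to $\ln D$. Let
$$S(a)=(1+a)\ln(1+a)-a\ln a,\qquad H(\sigma)=S\Big(\frac{\sqrt{1+4\sigma^2}-1}{2}\Big).$$

**Theorem 3.2.** *Fix $\sigma>0$, $A>1$ and $R_0>H(\sigma)$. There is $\gamma>0$ with the following property. If $d\to\infty$, $R\to R_0$, $N\ge D^A$, $M\le D^{1+\gamma}$ and $\bar\theta$ has random signs, then w.h.p. $\bar\theta$ is not a minimizer of (1).*

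### 3.3 Comparison with the Randomly Sampled DFT

For the DFT with random signs, $O(D\ln^2N)$ data points suffice [15, Thm. 12.11].

**Example 3.1.** Let $d=1$, $\sigma=1$ and $N=D^2$. The DFT then needs $O(\sqrt N\ln^2N)$ data points. By Theorem 3.1(a), the NFF model needs at least $N/\ln^{13}D$. Basis pursuit thus saves at most a polylogarithmic factor over solving a square linear system.

**Example 3.2.** Let $\sigma=1$ and $N=\lfloor D^A\rfloor$ with $A\ge2$. Here $H(1)=\sqrt5\ln\frac{1+\sqrt5}2\approx1.076$. The rows below are in order of increasing dimension.

| Dimension | Data points required | Source |
|---|---|---|
| $d\ln d=o(\ln D)$ | $D^{2+o(1)}$ | Theorem 3.1 |
| $d\sim\alpha\ln D/\ln\ln D$, $0<\alpha<1$ | $D^{2-\alpha+o(1)}$ | Theorem 3.1 |
| $\ln D/\ln\ln D\le d=o(\ln D)$ | $D^{1+o(1)}$ | Theorem 3.1 |
| $d\sim b\ln D$, $0<b<1/H(1)$ | at least $D^{1+\gamma(b)}$ | Theorem 3.2 |
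| $d\ge25\ln N$ | $O(D\ln^2N)$ | [2] |

The last three rows show that, with $D$, $N$ and $\sigma$ unchanged, the required number of data points rises by a power of $D$ and then falls again.

## 4. Conclusions

We have determined the sample complexity exponent of basis pursuit for Gaussian NFFs in every dimension $d=o(\ln D)$. Up to factors $D^{o(1)}$, DFT-like performance is available where the kernel matrix is almost singular. It is impossible in fixed dimension and in a range of logarithmic dimensions. We have not optimized the powers of $R$ in Theorem 3.1, and we have not determined the exact exponent in the range of Theorem 3.2.

## 5. Appendix

We begin with the tools for Theorem 3.1. Until Section 5.5, $R$ is assumed large in terms of $A$. Put
$$u_k=\omega_k/\sqrt d,\qquad v_i=x_i/(\sigma\sqrt d),\qquad\tau=\sigma d.$$
The points $u_k$ and $v_i$ have the law $\mu=\mathcal N(0,I_d/d)$, and $\sqrt NZ_{ik}=e^{-j\tau u_k^Tv_i}$. The Gaussian density, Stirling's formula and $\mathbb Ee^{d|u_k|^2/4}=2^{d/2}$ give
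$$\mu(B(z,r))\le(2r)^d,\qquad \mu(B_R^c)\le(2e^{-R^2/4})^d,\qquad \mu(E)\ge c_0^d\frac{\operatorname{vol}E}{\operatorname{vol}B_1}\quad(E\subseteq B_3),\tag{3}$$
where $c_0>0$ is absolute.

We use two classical inequalities of Bernstein [16]. For a univariate complex polynomial $q$ of degree at most $n$ and $\zeta\in\mathbb C$,
$$|q(\zeta)|\le(1+2|\zeta|)^n\|q\|_{[-1,1]},\qquad |q'(0)|\le n\|q\|_{[-1,1]}.\tag{4}$$

The first auxiliary result interpolates signs at random points.

**Theorem 5.1.** *Let $z_1,\dots,z_m$ be i.i.d. with law $\mu$, where $m\le D^{A+2}$. Fix $\mathcal T\subseteq[m]$ of size $t\ge1$, and let*
$$\ell=R^9\max\{dt^{1/d},\ \min\{t^2,m\}^{1/d}\}.$$
*W.h.p., for every $s\in\mathbb C^{\mathcal T}$ with $\|s\|_\infty\le1$, there is $P\in\mathcal P_\ell$ with $\|P\|_{B_1}\le e^\ell$ and*
$$|P(z_k)-s_k|\le e^{-R^5}\quad(k\in\mathcal T),\qquad |P(z_l)|\le1-e^{-3R^2}\quad(l\notin\mathcal T).$$

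The second compares an exponential sum with its Taylor polynomial.

**Theorem 5.2.** *Let $g(w)=\sum_lh_le^{\pm j\tau z_l^Tw}$, with one fixed choice of sign and all $z_l\in B_R$. Let $\ell\ge d$, let $n\ge\max\{10\ell,R^2\tau\}$ be an integer, and put $\kappa=n/\tau\ge R^2$. The Taylor polynomial $Q$ of $g$ of degree $n$ at the origin satisfies*
$$\|g-Q\|_{B_3}\le\kappa^{-n/3}\|h\|_1,\tag{5}$$
$$\Big|\sum_lh_lP(z_l)\Big|\le\kappa^{n/5}\|P\|_{B_1}\|Q\|_{B_1}\qquad\text{for all }P\in\mathcal P_\ell.\tag{6}$$

For the upper bound we apply both theorems to the frequencies. For the lower bound we apply them to the inputs.

### 5.1 Proof of Theorem 5.1

We need a bound on clustering, which is proved in Section 5.3.

**Lemma 5.1.** *In the setting of Theorem 5.1, let $r=t^{-1/d}/R$. W.h.p. all the points lie in $B_R$, their pairwise distances are at least $e^{-R^2}$, and*
$$\sum_{k\in\mathcal T\setminus\{l\}}\min\{1,(r/|z_k-z_l|)^{2d}\}\le R^2\qquad\text{for all }l\in[m].\tag{7}$$

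We first construct polynomial bumps. Given $0<r\le1$, let $\nu$ be the least odd integer that is at least $2eR/r$. The function $F(\zeta)=\sin(\nu\arcsin\zeta)/(\nu\zeta)$ is an even polynomial of degree $\nu-1$. It satisfies $F(0)=1$, and $|F(\zeta)|\le\min\{1,1/(\nu|\zeta|)\}$ on $[-1,1]$. For even $p$, the function $\psi_{r,p}(w)=F(|w|/(2R))^p$ is therefore a polynomial of degree at most $6Rp/r$, with
$$\psi_{r,p}(0)=1,\qquad 0\le\psi_{r,p}(w)\le\min\{1,(r/(e|w|))^p\}\quad\text{on }B_{2R}.\tag{8}$$

Set $r_1=t^{-1/d}/R$ and $r_2=\min\{t^2,m\}^{-1/d}/R$. Let $p$ be the least even integer that is at least $R^6$. We define polynomials $\Lambda_k$ in two cases.

*Case 1: $m\ge t^2$.* Put $\Lambda_k=1$. By (3), the points indexed by $\mathcal T$ are more than $2r_2$ apart, except with probability at most $t^2(4r_2)^d=(4/R)^d$.

*Case 2: $m<t^2$.* Put
$$\Lambda_k(w)=\prod_{l\ne k:\ |z_l-z_k|\le r_2}\frac{|w-z_l|^2}{|z_k-z_l|^2}.$$
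Lemma 5.1 with $[m]$ in place of $\mathcal T$ shows that there are at most $R^2$ factors. Hence $0\le\Lambda_k\le(4R^2e^{2R^2})^{R^2}\le e^{3R^4}$ on $B_R$.

In both cases, define
$$P(w)=\sum_{k\in\mathcal T}s_k\Big(1-\frac{|w-z_k|^2}{4R^2}\Big)\psi_{r_1,2d}(w-z_k)\,\psi_{r_2,p}(w-z_k)\,\Lambda_k(w).$$
Its degree is at most $2+12Rd/r_1+6Rp/r_2+2R^2\le\ell$. Also $\|P\|_{B_1}\le te^{3R^4}\le e^\ell$.

Evaluate $P$ at $z_l$. By (7) and (8), the terms with $|z_k-z_l|>r_2$ have total modulus at most
$$R^2e^{-p}e^{3R^4}\le e^{-R^5}.$$
If $l\in\mathcal T$, the only other term that can be non-zero is $k=l$, and it equals $s_l$. If $l\notin\mathcal T$, all other terms vanish in Case 2. In Case 1 there is at most one other term, and its modulus is at most $1-e^{-2R^2}/(4R^2)$. The stated bounds follow. ∎

### 5.2 Proof of Theorem 5.2

On $B_3$, the Taylor remainder of each exponential is at most
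$$\frac{(3R\tau)^{n+1}}{(n+1)!}\le(3eR/\kappa)^{n+1}\le\kappa^{-n/3},$$
since $R\le\sqrt\kappa$. This proves (5).

Let $P_k=\sum_{|\alpha|=k}p_\alpha w^\alpha$ and $Q_k=\sum_{|\alpha|=k}q_\alpha w^\alpha$ be the homogeneous parts of $P$ and $Q$. Apply (4) to $\zeta\mapsto P(\zeta w)$ for $w\in B_1$, and use Cauchy's estimate on $|\zeta|=1$. This gives $\|P_k\|_{B_1}\le3^\ell\|P\|_{B_1}$. In the same way, $\|Q_k\|_{B_1}\le3^n\|Q\|_{B_1}$.

Let $\xi\sim\mathcal N(0,I_d)$. The component of $P_k(\xi)$ on the Hermite polynomials of degree $k$ has squared norm $\sum_{|\alpha|=k}\alpha!|p_\alpha|^2$. Therefore
$$\sum_{|\alpha|=k}\alpha!|p_\alpha|^2\le\mathbb E|P_k(\xi)|^2\le\|P_k\|_{B_1}^2\,\mathbb E|\xi|^{2k}\le(d+2k)^k\|P_k\|_{B_1}^2.$$
The same bound holds for $Q_k$.

We have $\alpha!\,q_\alpha=(\pm j\tau)^{|\alpha|}\sum_lh_lz_l^\alpha$, and $d+2k\le n$ for $k\le\ell$. The Cauchy–Schwarz inequality gives
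$$\Big|\sum_lh_lP(z_l)\Big|\le\sum_{k\le\ell}\tau^{-k}\Big|\sum_{|\alpha|=k}\alpha!\,p_\alpha q_\alpha\Big|\le(\ell+1)3^{\ell+n}\kappa^\ell\|P\|_{B_1}\|Q\|_{B_1}.$$
Since $\ell\le n/10$ and $\kappa$ is large, (6) follows. ∎

### 5.3 Proof of Lemma 5.1

The first two assertions follow from (3) and union bounds, because $m\le e^{(A+2)dR}$.

Condition on $z_l$, and let $X$ be the sum in (7). Its terms are independent and lie in $[0,1]$. By (3),
$$\mathbb EX\le t\int_0^1\mu\big(B(z_l,ry^{-1/(2d)})\big)\,dy\le2t(2r)^d=2(2/R)^d\le e^{-d}.$$
Thus $\mathbb Ee^{dX}\le\exp((e^d-1)\mathbb EX)\le e$, and $\mathbb P(X>R^2)\le e^{1-dR^2}$. A union bound over $l$ completes the proof. ∎

### 5.4 Combining Theorem 5.1 and Theorem 5.2

**Proof of Theorem 3.1(a).** Write $s_k=\bar\theta_k/|\bar\theta_k|$ for $k\in\mathcal D$.

Suppose first that $M_\star=D$. Then $2M<D$, so there are real numbers $a_k$, not all zero, such that the vector $h=(a_ks_k)_{k\in\mathcal D}$, extended by zeros, lies in $\ker Z$. The function $\epsilon\mapsto\|\bar\theta+\epsilon h\|_1$ is affine near zero. Hence $\bar\theta$ is not the unique minimizer.

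Now suppose that $M_\star=\Delta/d^d$. Put
$$\ell=R^9dM^{1/d},\qquad n=\lceil10R^{-4}\Delta^{1/d}\rceil,\qquad\rho=R^2\Delta^{-1/d}.$$
The hypotheses give $n\ge\max\{10\ell,R^2\tau\}$. Moreover, $n\to\infty$ and $n\rho\to0$.

*Step 1: w.h.p. every point of $B_2$ is within $\rho$ of some $u_l$.* Take a $(\rho/2)$-net of $B_2$ with at most $(9/\rho)^d\le\Delta\le e^{2dR}$ points. By (3), the ball of radius $\rho/2$ around a net point contains no $u_l$ with probability at most
$$\exp(-N(c_0\rho/2)^d)\le\exp(-(c_0R^2/2)^d).$$
The union bound tends to zero.

*Step 2: w.h.p. there are $k,k'\in\mathcal D$ with*
$$u_k\in B_1,\qquad|u_k-u_{k'}|\le\rho,\qquad\operatorname{Re}s_k\ge\tfrac12,\qquad\operatorname{Re}s_{k'}\le-\tfrac12.\tag{9}$$
W.h.p. each sign condition holds for at least $b=\lceil D/4\rceil$ indices. Condition on the signs and select $b$ indices of each kind. Each of the $b^2$ pairs meets the two geometric conditions with the same probability $\pi_0\ge(c_0^2\rho)^d$. Two pairs that share an index both meet them with probability at most $\pi_0(2\rho)^d$. Disjoint pairs are independent. By Chebyshev's inequality, the probability that no pair works is at most
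$$\frac1{b^2\pi_0}+\frac{2(2\rho)^d}{b\pi_0}\le\frac{16}{(c_0R)^{2d}}+\frac{8(2/c_0^2)^d}{D}\to0.$$

*Step 3: every dual certificate is close to a polynomial.* Assume the events of Steps 1 and 2, and that all $v_i\in B_R$. Assume also the event of Theorem 5.1 for the points $v_i$ with $\mathcal T=[M]$.

Suppose that $\bar\theta$ minimizes (1). By the optimality condition, there is a function $f(w)=\sum_ic_ie^{j\tau v_i^Tw}$ with
$$f(u_l)=s_l\quad(l\in\mathcal D),\qquad |f(u_l)|\le1\quad(l\in[N]).$$
Let $Q$ be its Taylor polynomial of degree $n$. Apply Theorem 5.1 to the conjugate signs of the $c_i$, and then apply (6). We obtain
$$\tfrac12\|c\|_1\le\kappa^{n/5}e^\ell\|Q\|_{B_1}.$$
In particular $Q\ne0$. By (5),
$$\|f-Q\|_{B_3}\le2e^\ell\kappa^{-2n/15}\|Q\|_{B_1}.\tag{10}$$

*Step 4: this polynomial cannot separate the pair in (9).* Put
$$W(w)=Q(w)(1-|w-u_k|^2)^n,\qquad\Gamma=\|W\|_{B(u_k,1)}>0.$$
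Then $\|Q\|_{B(u_k,1/2)}\le(4/3)^n\Gamma$. Applying (4) along lines through $u_k$ gives
$$\|Q\|_{B(u_k,2)}\le9^n(4/3)^n\Gamma=12^n\Gamma.\tag{11}$$
Since $B_1\subseteq B(u_k,2)$, inequalities (10) and (11) imply $\|f-Q\|_{B_3}\le e^{-n}\Gamma$.

Let $w_*$ maximize $|W|$ on $B(u_k,1)$. By (11), $1-|w_*-u_k|^2\ge1/12$, so $|w_*-u_k|\le0.96$. The polynomial $W$ has degree at most $3n$. The derivative bound in (4), applied to segments of half-length $0.02$, shows that $W$ is $150n\Gamma$-Lipschitz on $B(u_k,0.98)$.

By Step 1, some $u_l$ is within $\rho$ of $w_*$. Therefore
$$\Gamma\le|W(u_l)|+150n\rho\Gamma\le1+(e^{-n}+150n\rho)\Gamma,$$
which gives $\Gamma\le2$. It follows that $|W(u_k)-W(u_{k'})|\le300n\rho\to0$.

On the other hand, (9) gives $\operatorname{Re}W(u_k)\ge\frac12-2e^{-n}$ and $\operatorname{Re}W(u_{k'})\le0$. This is a contradiction. ∎

**Proof of Theorem 3.1(b).** Put $\ell=R^9dM_\star^{1/d}$ and $n=\lceil10\ell\rceil$. Then $n\ge R^2\tau$, and
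$$V:=\dim\mathcal P_n\le(2en/d)^d\le(60R^9)^dM_\star.$$

We first show that w.h.p.
$$\|Q\|_{B_1}\le6^n\max_{i:\,v_i\in B_1}|Q(v_i)|\qquad\text{for all }Q\in\mathcal P_n.\tag{12}$$
By rotating the phase and taking the real part, it suffices to treat real $Q\neq0$. We use two published results.

* *The Brudnyi–Ganzburg inequality* [17]. If $E\subseteq B_1$ is measurable, $0<\eta<1$ and $\operatorname{vol}E\ge(1-\eta^d)\operatorname{vol}B_1$, then $\|Q\|_{B_1}\le T_n\big(\frac{1+\eta}{1-\eta}\big)\|Q\|_E$. Here $T_n$ is the Chebyshev polynomial.
* *The $\epsilon$-net theorem* [18]. Consider a class of sets with VC dimension at most $V$. With probability at least $1-\delta$, a sample of $C\epsilon^{-1}(V\ln(2/\epsilon)+\ln(1/\delta))$ i.i.d. points meets every set in the class that has probability at least $\epsilon$. The constant $C$ is absolute.

Take $\eta=1/2$. Since $T_n(3)<6^n$, the set where $|Q|>6^{-n}\|Q\|_{B_1}$ occupies at least a fraction $2^{-d}$ of $B_1$. By (3), one of the two sets
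$$B_1\cap\{\pm Q-6^{-n}\|Q\|_{B_1}>0\}$$
has $\mu$-measure at least $\epsilon=(c_0/4)^d$. The positivity sets of a $V$-dimensional real function space have VC dimension at most $V$. With $\delta=e^{-V}$, the net theorem therefore needs at most $C_1^dV\le R^{10d}M_\star$ points, where $C_1$ is absolute. This proves (12).

Assume also that all $u_l\in B_R$, and that the event of Theorem 5.1 holds for the points $u_l$ with $\mathcal T=\mathcal D$. Let $0\ne h\in\ker Z$. The function $g(w)=\sum_lh_le^{-j\tau u_l^Tw}$ vanishes at every $v_i$. By (5) and (12), its Taylor polynomial satisfies
$$\|Q\|_{B_1}\le6^n\kappa^{-n/3}\|h\|_1.$$
Take the polynomial $P$ of Theorem 5.1 for the conjugate signs of $h_{\mathcal D}$. By (6),
$$\Big|\sum_lh_lP(u_l)\Big|\le e^\ell6^n\kappa^{-2n/15}\|h\|_1\le e^{-R^5}\|h\|_1.$$
Consequently,
$$(1-2e^{-R^5})\|h_{\mathcal D}\|_1\le(1-e^{-3R^2}+e^{-R^5})\|h_{\mathcal D^c}\|_1,$$
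and so $\|h_{\mathcal D}\|_1<\|h_{\mathcal D^c}\|_1$. By the triangle inequality, $\|\bar\theta+h\|_1>\|\bar\theta\|_1$ for every $\bar\theta$ supported on $\mathcal D$. ∎

### 5.5 Proof of Theorem 3.2

The idea is that frequencies of unusually large norm can imitate most combinations of the support frequencies at a smaller $\ell_1$ cost.

*Step 1: plane waves.* Write $\hat u=u/|u|$. Let $n_\ell$ be the dimension of the spherical harmonics of degree $\ell$ in $\mathbb R^d$. By Stirling's formula, $d^{-1}\ln n_\ell\to S(a)$ when $\ell/d\to a$.

Let $C_\ell$ be the corresponding Gegenbauer polynomial, normalized by $C_\ell(1)=1$. Then $|C_\ell|\le1$ on $[-1,1]$, and the kernel $C_\ell(\hat u^T\hat v)$ has rank $n_\ell$. For a uniformly distributed direction $\hat u$,
$$\mathbb E\,C_\ell(\hat u^T\hat v)\,C_{\ell'}(\hat u^T\hat v')=\mathbf 1_{\ell=\ell'}\,C_\ell(\hat v^T\hat v')/n_\ell.\tag{13}$$
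The Gegenbauer expansion [19, §10.23] is
$$e^{-jr\zeta}=\sum_{\ell\ge0}n_\ell\beta_\ell(r)C_\ell(\zeta),\qquad\beta_\ell(r)=(-j)^\ell\,\Gamma(d/2)(2/r)^{d/2-1}J_{\ell+d/2-1}(r).\tag{14}$$
Debye's formula [19, §10.19] states that
$$J_\nu(\nu\operatorname{sech}\alpha)\sim\frac{e^{\nu(\tanh\alpha-\alpha)}}{\sqrt{2\pi\nu\tanh\alpha}}\qquad(\nu\to\infty),$$
locally uniformly in $\alpha>0$. It follows that, locally uniformly for $(\ell/d,s)$ in the region $\{(a,s):a,s>0,\ s^2<a(a+1)\}$,
$$n_\ell|\beta_\ell(sd)|^2=e^{-d(\Psi(\ell/d,s)+o(1))},\tag{15}$$
where
$$\Psi(a,s)=1+\ln s-S(a)+(2a+1)\operatorname{arccosh}\frac{2a+1}{2s}-\sqrt{(2a+1)^2-4s^2}.$$
In this region,
$$\partial_s\Psi=\frac{1-\sqrt{(2a+1)^2-4s^2}}{s}<0,\qquad\partial_a\Psi=2\operatorname{arccosh}\frac{2a+1}{2s}-\ln\Big(1+\frac1a\Big)>0.$$

*Step 2: rows and columns.* We may discard columns outside $\mathcal D$ and assume $N=\lceil D^A\rceil$. Define $a$ by $S(a)=R_0$. Since $R_0>H(\sigma)$, we have $\sigma^2<a(a+1)$. Choose $\vartheta>1$ so close to one that
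$$\sigma^2\vartheta^2<a(a+1),\qquad(\vartheta^2-1)/2-\ln\vartheta<(A-1)R_0/2.$$
Then $\Psi_0:=\Psi(a,\sigma)>\Psi_1:=\Psi(a,\sigma\vartheta)$.

Let $\eta>0$ be a sufficiently small constant. The constants implicit in $O(\cdot)$ below do not depend on $\eta$. Set $\gamma=\eta^5/(2R_0)$, so that $M\le De^{\eta^5d}$ for large $d$. Define
$$\mathcal I=\{i:\big||v_i|-1\big|\le\eta^2\},\quad\mathcal D_0=\{k\in\mathcal D:\big||u_k|-1\big|\le\eta^2\},\quad\mathcal O=\{l\notin\mathcal D:\big||u_l|-\vartheta\big|\le\eta^2\}.$$
A point misses the shell around radius one with probability at most $2e^{-\eta^4d/4}$. It lies in the shell around $\vartheta$ with probability at least $\exp(-d((\vartheta^2-1)/2-\ln\vartheta+o(1)))$. Hence, w.h.p.,
$$M-|\mathcal I|=o(D),\qquad D-|\mathcal D_0|=o(D),\qquad|\mathcal O|\ge De^{(A-1)R_0d/2}.$$
Condition on radii for which these statements hold. The directions remain independent and uniform. Put $r_{il}=\tau|v_i||u_l|$.

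*Step 3: removing the low degrees.* Let $L=\lceil(a-\eta)d\rceil$ and $L'=\lceil(a+\eta)d\rceil$. For some $c>0$ that does not depend on $\eta$,
$$\sum_{\ell<L}n_\ell\le De^{-c\eta d},\qquad De^{c\eta d}\le n_{L'}\le De^{O(\eta)d}.$$

Restrict $\sqrt NZ$ to the rows $\mathcal I$ and the columns $\mathcal D_0\cup\mathcal O$. In the terms $\ell<L$ of (14), replace $\beta_\ell$ by its Taylor polynomial of degree $d^2-1$. These modified terms form a matrix $G^{low}$ of rank at most $d^2\sum_{\ell<L}n_\ell=o(D)$. Let $G=\sqrt NZ-G^{low}$, with column blocks $G_0$ on $\mathcal D_0$ and $G_1$ on $\mathcal O$.

By (13), $\beta_\ell(r)=\mathbb E[e^{-jr\hat u^T\hat v}C_\ell(\hat u^T\hat v)]$, so its Taylor remainder is at most $r^{d^2}/(d^2)!$. Each entry of $G$ therefore equals the part $\ell\ge L$ of (14), up to an error of at most $e^{-d^2}$. This error is negligible below, since it is only multiplied by factors $e^{O(d)}$.

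By (13), (15) and $\partial_a\Psi>0$,
$$\mathbb E|(G_b)_{il}|^2\le e^{-d(\Psi_b-O(\eta))},\qquad b=0,1.\tag{16}$$
Here we apply (15) to the degrees below $Bd$, for a large fixed integer $B$. The higher degrees contribute at most $(r_{il}^{Bd}/(Bd)!)^2$, by comparison with the Taylor polynomial of the plane wave. This is negligible for large $B$. By rotation invariance, (16) also holds when only $\hat v_i$ is averaged.

*Step 4: an approximate right inverse of $G_1$.* Define
$$Y_{li}=\frac{C_{L'}(\hat u_l^T\hat v_i)}{|\mathcal O|\,\beta_{L'}(r_{il})},\qquad l\in\mathcal O,\ i\in\mathcal I.$$
By (13) and (15),
$$\mathbb E_{\hat v_i}|Y_{li}|^2\le\frac{e^{d(\Psi_1+O(\eta))}}{|\mathcal O|^2},\qquad|Y_{li}|^2\le\frac{n_{L'}\,e^{d(\Psi_1+O(\eta))}}{|\mathcal O|^2}.\tag{17}$$

Given the inputs, $(G_1Y)_{i'i}$ is a sum of independent terms indexed by $\mathcal O$. Up to the negligible error, its conditional mean is
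$$C_{L'}(\hat v_{i'}^T\hat v_i)\cdot\frac1{|\mathcal O|}\sum_{l\in\mathcal O}\frac{\beta_{L'}(r_{i'l})}{\beta_{L'}(r_{il})}.$$
This equals one if $i=i'$. If $i\ne i'$, its mean square is at most $e^{O(\eta^2)d}/n_{L'}$, by (13) and (15).

The expected conditional variance is at most $\sum_l\mathbb E|G_{i'l}|^2|Y_{li}|^2$. For $i\ne i'$, averaging separately over $\hat v_{i'}$ and $\hat v_i$ bounds this by $e^{O(\eta)d}/|\mathcal O|$. For $i=i'$, the second bound in (17) gives $n_{L'}e^{O(\eta)d}/|\mathcal O|$. Hence, for small $\eta$,
$$\mathbb E\|G_1Y-I\|_F^2\le\frac{M^2e^{O(\eta^2)d}}{n_{L'}}+\frac{(M^2+Mn_{L'})\,e^{O(\eta)d}}{|\mathcal O|}=o(D).\tag{18}$$

*Step 5: a descent direction.* Any matrix $X$ satisfies $\|Xw\|_2^2\le\lambda\|w\|_2^2$ on a subspace of codimension at most $\|X\|_F^2/\lambda$. Combine this fact with (16)–(18) and Markov's inequality. W.h.p. there is a subspace $\mathcal U\subseteq\mathbb C^{\mathcal I}$ of codimension $o(D)$ on which
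$$\|G_1Yw\|_2\ge\tfrac12\|w\|_2,\qquad\|Yw\|_2^2\le\frac{e^{d(\Psi_1+O(\eta))}}{|\mathcal O|}\|w\|_2^2.$$
There is also a subspace of $\mathbb C^{\mathcal D_0}$ of codimension $o(D)$ on which
$$\|G_0h\|_2^2\le De^{-d(\Psi_0-O(\eta))}\|h\|_2^2.$$

The image $G_1Y\mathcal U$ has codimension $o(D)$ in $\mathbb C^{\mathcal I}$. After imposing $o(D)$ further linear conditions on $h$, we can therefore write $G_0h=G_1Yw$ for a unique $w\in\mathcal U$. The vector $h'=-Yw$ depends linearly on $h$. It satisfies $G_0h+G_1h'=0$ and
$$\|h'\|_1^2\le|\mathcal O|\,\|h'\|_2^2\le De^{-d(\Psi_0-\Psi_1-O(\eta))}\|h\|_2^2=o(D)\|h\|_2^2.\tag{19}$$

Require also that $(h,h')$ be annihilated by $G^{low}$ and by the rows of $Z$ outside $\mathcal I$. These are another $o(D)$ linear conditions. We obtain a subspace $\mathcal V\subseteq\mathbb C^{\mathcal D}$ of codimension $o(D)$, independent of the signs, such that every $h\in\mathcal V$ extends to a vector $(h,h')\in\ker Z$ satisfying (19).

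Let $s$ be the sign vector of $\bar\theta_{\mathcal D}$, and let $h$ be its orthogonal projection onto $\mathcal V$. Since $\mathbb Ess^H=I$, we have $\mathbb E_s\|s-h\|_2^2=o(D)$. Thus $\|h\|_2^2\ge D/2$ w.h.p. The right derivative of $\epsilon\mapsto\|\bar\theta-\epsilon(h,h')\|_1$ at zero is
$$-\operatorname{Re}(s^Hh)+\|h'\|_1=-\|h\|_2^2+o(\sqrt D)\|h\|_2<0.$$
So $\bar\theta$ is not a minimizer of (1). ∎

## References

[1] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NIPS*, 2007.

[2] A. Özçelikkale, "Sparse recovery with non-linear Fourier features," arXiv:2002.04985.

[3] A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward, "Generalization bounds for sparse random feature expansions," arXiv:2103.03191.

[4] Z. Chen and H. Schaeffer, "Conditioning of random feature matrices: double descent and generalization error," arXiv:2110.11477.

[5] Z. Chen, H. Schaeffer and R. Ward, "Concentration of random feature matrices in high-dimensions," arXiv:2204.06935.

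[6] R. Kueng and D. Gross, "RIPless compressed sensing from anisotropic measurements," arXiv:1205.1423.

[7] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," arXiv:2005.06994.

[8] C. Poon, N. Keriven and G. Peyré, "A dual certificates analysis of compressive off-the-grid recovery," arXiv:1802.08464.

[9] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," arXiv:1203.5871.

[10] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, 2015.

[11] G. Tang, "Resolution limits for atomic decompositions via Markov–Bernstein type inequalities," *SampTA*, 2015.

[12] C. de Boor and A. Ron, "On multivariate polynomial interpolation," *Constr. Approx.*, 1990.

[13] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," arXiv:1910.14067.

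[14] E. A. Rakhmanov, "Bounds for polynomials with a unit discrete norm," *Ann. of Math.*, 2007.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[17] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, 1973.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

[19] *NIST Digital Library of Mathematical Functions*, Chapter 10.
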